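\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of Semi-Global Adaptive Tracking for Systems with
Time-Varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the semi-global asymptotic tracking theorem
of Patil, Sun, Bhasin and Dixon for linearly parameterized systems
with time-varying parameters. The controller is unchanged. The closed
loop is written in coordinates in which the state-dependent part of
the uncertainty is never differentiated, and boundedness and tracking
follow from one energy identity. The parameters, the reference and the
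desired regressor are assumed bounded together with two derivatives,
and the uncertainty is assumed locally Lipschitz, uniformly in time.
The original condition on the signum gain is weakened, and the sum of
the two linear gains is required to exceed an explicit threshold that
depends on the size of the initial error.
\end{abstract}

\section{Introduction}

When the unknown parameters of a plant vary with time, their rate of
change forces the estimation error, and the usual robust update laws
guarantee only an ultimately bounded tracking error \cite{Ioannou}.
Patil, Sun, Bhasin and Dixon \cite{Patil2020} obtained convergence to
zero with a continuous input by placing a robust integral of the sign
of the error (RISE) term in a projected update law. Their Theorem~1
asserts boundedness and asymptotic tracking when
\begin{equation}
\beta>\gamma_{1}+\frac{\gamma_{2}}{\alpha}.\label{eq:old}
\end{equation}
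Here $\beta$ is the signum gain, and $\gamma_{1},\gamma_{2}$ bound a
disturbance term $N_{B}$ and its derivative. The result is
semi-global: the linear gains $\alpha$ and $K$ are to be large
relative to the initial condition.

The proof in \cite{Patil2020} adjoins an integral state, the
P-function of \cite{Xian}, and invokes a nonsmooth LaSalle--Yoshizawa
theorem \cite{Fischer}. Later work on RISE controllers has shortened
this argument. A state-dependent P-function was introduced in
\cite{Patil2022}, and in \cite[Lemma~1]{Patil2026} it is used in the
form $\beta\|e\|_{1}-e^{T}N_{B}$, where $e$ is the error. This appears
to be the simplest analysis available. It was developed for other
controllers, but it applies to the error system of \cite{Patil2020},
needs no invariance theorem, and gives an exponential rate.

All of these tracking proofs differentiate the filtered error
$r=\dot{e}+\alpha e$, and with it the uncertainty along the unknown
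trajectory. The resulting remainder must be bounded by a growth
function $\rho$, which is constructed from second derivatives of the
plant by a mean value lemma \cite[Lemma~5]{Kamalapurkar}. It must then
be dominated, by completing squares, on a domain determined by $\rho$.

A scalar example shows why these steps are avoidable. For
$\dot{x}=a(t)x+d(t)+u$ and the zero reference, the input of
\cite{Patil2020} is, up to an additive constant,
\[
u=-kx-\int_{0}^{t}\bigl(K\alpha x+\beta\sgn(x)\bigr)\,d\tau,
\quad k\triangleq K+\alpha.
\]
With $v\triangleq d+u+kx$ and
$g\triangleq K\alpha x+\beta\sgn(x)-\dot{d}$, the closed loop is the
oscillator
\[
\dot{x}=v-(k-a)x,\qquad\dot{v}=-g.
\]
Its energy
$\frac{1}{2}v^{2}+\frac{1}{2}K\alpha x^{2}+\beta|x|-x\dot{d}$ has
derivative $-(k-a)xg-x\ddot{d}$. The unknown coefficient $a(t)$ only
alters the damping, and $\dot{a}$ does not appear. If $a$ and
$\ddot{d}$ are bounded, $\beta>\sup|\dot{d}|$, and $k$ is large, then
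the derivative is at most a negative multiple of $|x|$.

This paper carries out the same calculation for the general system of
\cite{Patil2020}. There is no differential equation for $r$, no
remainder or function $\rho$, no completion of squares, and no
auxiliary state or invariance theorem. The state dependence of the
uncertainty enters through one Lipschitz constant. Under the
regularity used in \cite{Patil2020}, tracking is obtained whenever
$\beta>\gamma_{1}$ and $K+\alpha$ exceeds an explicit threshold
depending on the size of the initial error. Every pair $(\alpha,\beta)$
satisfying \eqref{eq:old} and every bounded set of initial states is
therefore covered by taking $K$ large. The threshold differs from the
one inside the proof in \cite{Patil2020} (see Remark~\ref{rem:gain}),
and no convergence rate is claimed.

The ingredients have precedents. The term $\beta\|e\|_{1}-e^{T}N_{B}$
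in the energy comes from \cite{Xian,Patil2022,Patil2026}. The
coordinates are of Li\'enard type \cite{Lienard}. They are customary
for the super-twisting algorithm, as are the energy
$\frac{1}{2}v^{2}+\beta|x|$ and the practice of leaving a vanishing
perturbation undifferentiated (cf.\ \cite{Moreno,Gonzalez}). The
contribution is the observation that the adaptive closed loop of
\cite{Patil2020} has this form, and the short proof that results.

\section{Dynamic Model}

The plant of \cite{Patil2020} is
\begin{equation}
\dot{x}=h(x,t)+d(t)+u,\quad h(x,t)=Y_{h}(x,t)\theta_{f}(t),
\label{eq:plant}
\end{equation}
with state $x\in\mathbb{R}^{n}$, input $u\in\mathbb{R}^{n}$,
disturbance $d(t)\in\mathbb{R}^{n}$, known regressor
$Y_{h}(x,t)\in\mathbb{R}^{n\times m}$, and unknown parameters
$\theta_{f}(t)\in\mathbb{R}^{m}$. The function $h$ is continuous.
With $Y\triangleq[\,Y_{h}\;\;I_{n}\,]$ and
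$\theta\triangleq[\,\theta_{f}^{T}\;\;d^{T}\,]^{T}$, \eqref{eq:plant}
becomes $\dot{x}=Y(x,t)\theta+u$. Throughout, $\|\cdot\|$ is the
Euclidean norm or its induced matrix norm, $\|\cdot\|_{1}$ is the
1-norm, and $\sgn$ acts componentwise.

\begin{assumption}\label{as:theta}
There are constants $\bar{\theta},\zeta_{1},\zeta_{2}>0$ with
$\|\theta\|\leq\bar{\theta}$, $\|\dot{\theta}\|\leq\zeta_{1}$ and
$\|\ddot{\theta}\|\leq\zeta_{2}$ for all $t\geq0$.
\end{assumption}

\section{Control Design}

\subsection{Control Objective}

Given a reference $x_{d}(t)$, the goal is to drive
$e\triangleq x-x_{d}$ to zero while all signals stay bounded. Define
$Y_{d}\triangleq Y(x_{d}(t),t)$ and
\[
\Delta\triangleq(Y-Y_{d})\theta=h(x_{d}+e,t)-h(x_{d},t).
\]

\begin{assumption}\label{as:ref}
The reference is smooth, and $x_{d}$, $\dot{x}_{d}$, $\ddot{x}_{d}$
are bounded.
\end{assumption}

\begin{assumption}\label{as:reg}
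(i) The norms of $Y_{d}$, $\dot{Y}_{d}$, $\ddot{Y}_{d}$ are bounded by
constants $\bar{Y}_{0}$, $\bar{Y}_{1}$, $\bar{Y}_{2}$. (ii) For every
$R>0$ there is $L\geq0$ such that $\|\Delta\|\leq L\|e\|$ whenever
$\|e\|\leq R$ and $t\geq0$.
\end{assumption}

Assumption~\ref{as:reg} follows from the first two when $Y_{h}$ is a
$C^{2}$ function of $x$ alone. In general, it records uniformity in
time that is used tacitly in \cite{Patil2020}.\footnote{Part (i)
underlies the bounds (22) of \cite{Patil2020}. Part (ii) follows from
the bound (21) there: the remainder in that bound is affine in $r$
with coefficient $\partial h/\partial x$, so this Jacobian is bounded
for bounded $e$, uniformly in $t$.}

\subsection{Control and Update Law Development}

Let $\alpha,\beta,K>0$ and $r\triangleq\dot{e}+\alpha e$. Let
$\Gamma=\operatorname{diag}(\Gamma_{1},\Gamma_{2})$ be symmetric and
positive definite, with $\Gamma_{2}\in\mathbb{R}^{n\times n}$. Let
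$f:\mathbb{R}^{n+m}\to\mathbb{R}$ be a convex $C^{1}$ function that is
negative in the open ball of radius $\bar{\theta}$ about the origin
and zero on its boundary. The controller of \cite{Patil2020} is
\begin{align}
u & =-Y_{d}\hat{\theta}-\alpha e+\dot{x}_{d}+\mu,\label{eq:u}\\
\dot{\hat{\theta}} & =\Lambda,\qquad
\dot{\mu}=-Kr-Y_{d}(\Lambda_{0}-\Lambda),\label{eq:update}\\
\Lambda_{0} & \triangleq\beta\,\Gamma Y_{d}^{T}
(Y_{d}\Gamma Y_{d}^{T})^{-1}\sgn(e),\label{eq:lambda}
\end{align}
with $\|\hat{\theta}(0)\|<\bar{\theta}$ and $\mu(0)=0$. If
$\|\hat{\theta}\|\geq\bar{\theta}$ and
$\nabla f(\hat{\theta})^{T}\Lambda_{0}>0$, then $\Lambda$ is the
orthogonal projection of $\Lambda_{0}$ onto
$\nabla f(\hat{\theta})^{\perp}$. Otherwise $\Lambda=\Lambda_{0}$.

Writing $\tilde{\theta}\triangleq\theta-\hat{\theta}$ and substituting
\eqref{eq:u} into \eqref{eq:plant} gives
\begin{equation}
r=\Delta+Y_{d}\tilde{\theta}+\mu,\label{eq:r}
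\end{equation}
so $r$ is a continuous function of time and of the state
$(x,\hat{\theta},\mu)$. A \emph{solution} is a maximal Filippov
solution of the equations for this state. Their right-hand side is
measurable and locally bounded, so solutions exist, and a solution
that remains bounded is defined on $[0,\infty)$
\cite[\S7]{Filippov}. Uniqueness is not needed.

The projection keeps $\hat{\theta}$ bounded and cancels from
$\dot{\mu}-Y_{d}\dot{\hat{\theta}}$. Specifically, as verified in the
Appendix, every solution satisfies, almost everywhere (a.e.),
\begin{equation}
\dot{\mu}-Y_{d}\dot{\hat{\theta}}=-Kr-\beta s,\label{eq:cancel}
\end{equation}
where $s(t)$ is a value of the set-valued signum of $e(t)$, i.e.,
\begin{equation}
s\in[-1,1]^{n},\qquad s^{T}e=\|e\|_{1}.\label{eq:s}
\end{equation}
Moreover,
$N_{B}\triangleq Y_{d}\dot{\theta}+\dot{Y}_{d}\tilde{\theta}$ is
Lipschitz in time, with
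\begin{equation}
\|N_{B}\|\leq\gamma_{1},\qquad
\|\dot{N}_{B}\|\leq\gamma_{2}\quad\text{a.e.},\label{eq:NB}
\end{equation}
for constants $\gamma_{1},\gamma_{2}$ independent of $\alpha$ and $K$.
Any such constants may be used below.

The analysis departs from \cite{Patil2020} at this point. Instead of
differentiating \eqref{eq:r}, define
\begin{equation}
v\triangleq Y_{d}\tilde{\theta}+\mu+Ke,\qquad k\triangleq K+\alpha.
\label{eq:v}
\end{equation}
By \eqref{eq:cancel}, $\dot{v}=N_{B}-\beta s-K(r-\dot{e})$ a.e.
Together with \eqref{eq:r}, this yields the closed-loop system
\begin{align}
\dot{e} & =v-ke+\Delta,\label{eq:edot}\\
\dot{v} & =-g,\qquad g\triangleq K\alpha e+\beta s-N_{B}.
\label{eq:vdot}
\end{align}

\section{Stability Analysis}

Given $R_{0}>0$, let $L$ be the constant of Assumption~\ref{as:reg}
for the radius $R\triangleq R_{0}+1$, and set
\[
\sigma\triangleq\beta\sqrt{n}+\gamma_{1},\qquad
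M\triangleq2\bar{\theta}\bar{Y}_{0}+\sqrt{2\sigma R_{0}}+LR.
\]
None of these constants depends on $\alpha$ or $K$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:theta}--\ref{as:reg} hold, and suppose that
\begin{equation}
\beta>\gamma_{1},\qquad
K+\alpha>\max\left\{\frac{\gamma_{2}+\sigma L}{\beta-\gamma_{1}},
\,M\right\}.\label{eq:gain}
\end{equation}
Then every solution of \eqref{eq:plant}--\eqref{eq:lambda} with
$\|e(0)\|\leq R_{0}$ is defined on $[0,\infty)$, the signals $x$,
$\dot{x}$, $r$, $\hat{\theta}$, $\dot{\hat{\theta}}$, $\mu$, $u$ are
bounded, and $\|e(t)\|\to0$ as $t\to\infty$. In particular, for any
$\alpha,\beta$ satisfying \eqref{eq:old} and any $R_{0}$, these
conclusions hold for all sufficiently large $K$.
\end{thm}

\begin{IEEEproof}
Along a solution, consider the energy
\[
H\triangleq\tfrac{1}{2}\|v\|^{2}+\tfrac{1}{2}K\alpha\|e\|^{2}
+\beta\|e\|_{1}-e^{T}N_{B}.
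\]
It is locally absolutely continuous, and
$H\geq\frac{1}{2}\|v\|^{2}$ because $\beta>\gamma_{1}$. By
\eqref{eq:s}, the function
$\tau\mapsto\|e(\tau)\|_{1}-s(t)^{T}e(\tau)$ has a minimum at
$\tau=t$, so $\frac{d}{dt}\|e\|_{1}=s^{T}\dot{e}$ a.e. Hence
$\dot{H}=g^{T}(\dot{e}-v)-e^{T}\dot{N}_{B}$ by \eqref{eq:vdot}, and
\eqref{eq:edot} gives
\begin{equation}
\dot{H}=-g^{T}(ke-\Delta)-e^{T}\dot{N}_{B}\quad\text{a.e.}
\label{eq:identity}
\end{equation}

Let $[0,T)$ be the largest interval on which the solution exists and
$\|e\|<R$. On this interval $e^{T}(ke-\Delta)\geq0$, since
$k>M\geq L$. Also
$(\beta s-N_{B})^{T}e\geq(\beta-\gamma_{1})\|e\|$ and
$\|\beta s-N_{B}\|\leq\sigma$. Therefore, a.e.\ on $[0,T)$,
\begin{equation}
\dot{H}\leq-c\|e\|,\quad
c\triangleq k(\beta-\gamma_{1})-\sigma L-\gamma_{2}>0.
\label{eq:decay}
\end{equation}
Since $\|v(0)\|\leq2\bar{\theta}\bar{Y}_{0}+KR_{0}$ and
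$K^{2}+K\alpha\leq k^{2}$, it follows that
\[
\|v\|^{2}\leq2H(0)\leq(2\bar{\theta}\bar{Y}_{0}+kR_{0})^{2}
+2\sigma R_{0},
\]
and so $\|v+\Delta\|\leq kR_{0}+M$. Variation of constants in
\eqref{eq:edot} then gives
\[
\|e(t)\|\leq R_{0}+M/k<R,\qquad0\leq t<T.
\]
Thus $\|e\|$ stays away from $R$. The state is bounded on $[0,T)$,
because $\|\hat{\theta}\|\leq\bar{\theta}$ and $\mu$ is bounded by
\eqref{eq:v}. Hence $T=\infty$. Boundedness of $u$, $r$, $\dot{x}$ and
$\dot{\hat{\theta}}$ follows from \eqref{eq:u}, \eqref{eq:r},
\eqref{eq:edot} and Lemma~\ref{lem:proj}, respectively.

Finally, \eqref{eq:decay} gives
$\int_{0}^{\infty}\|e\|\,dt\leq H(0)/c$. Since $\dot{e}$ is bounded,
$\frac{d}{dt}\|e\|^{2}=2e^{T}\dot{e}$ is integrable. So $\|e\|$ has a
limit, which is zero because $\|e\|$ is integrable.
\end{IEEEproof}

The following remarks relate the result to \cite{Patil2020} and are
not used in the proof.

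\begin{rem}\label{rem:r}
The filtered error also converges. If $e\to0$, then $\dot{e}-v\to0$ by
\eqref{eq:edot}, so $\int_{t}^{t+\delta}v\,d\tau\to0$ for each
$\delta>0$. By \eqref{eq:vdot}, $v$ has a Lipschitz constant $G$, so
$\limsup_{t\to\infty}\|v\|\leq G\delta/2$ for each $\delta$. Thus
$v\to0$ and $r=v-Ke+\Delta\to0$. Under \eqref{eq:gain}, the point
$(e,r)=0$ is also stable, because $H$ is nonincreasing and
$0\leq\beta\|e\|_{1}-e^{T}N_{B}\leq\sigma\|e\|$.
\end{rem}

\begin{rem}\label{rem:gain}
The statement of \cite[Theorem~1]{Patil2020} displays only
\eqref{eq:old}. The requirement of large linear gains appears in its
proof, and some such requirement is necessary. Take $n=m=1$,
$Y_{h}=x$, a constant $\theta_{f}=a$, and $d=x_{d}=0$. Then $N_{B}=0$,
and \eqref{eq:identity} reads
\[
\dot{H}=(a-k)(K\alpha e^{2}+\beta|e|).
\]
If $k\leq a$ and $e(0)\neq0$, then $H\geq H(0)>0$. By
Remark~\ref{rem:r}, $e\to0$ would force $H\to0$, so tracking fails for
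every $\beta$.

The particular inequality used in that proof is
$\min\{\alpha,K-\frac{1}{2}\}\geq\rho^{2}/2$, where
$\|\dot{\Delta}+e\|\leq\rho(\|z\|)\|z\|$ with $z=(r,e)$, and $\rho$ is
evaluated at a radius set by the initial condition. Condition
\eqref{eq:gain} replaces this inequality and is not implied by it.
However, the inequality cannot serve as the hypothesis of a
semi-global theorem, because $\rho$ grows with $\alpha$. In the same
example $\dot{\Delta}+e=ar+(1-a\alpha)e$, so it requires
$2\alpha\geq a^{2}+(1-a\alpha)^{2}$. This fails for all large $\alpha$
when $a\neq0$, and for every $\alpha$ when $|a|\geq2$. In contrast,
once $\beta>\gamma_{1}$, condition \eqref{eq:gain} can always be met
by increasing either linear gain.
\end{rem}

\section{Conclusion}

The semi-global tracking theorem of \cite{Patil2020} was proved by
writing the closed loop as a damped oscillator and differentiating its
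energy. Leaving the state-dependent uncertainty undifferentiated
removes the remainder estimates of the usual RISE analysis. Under
Assumptions \ref{as:theta}--\ref{as:reg}, the condition
$\beta>\gamma_{1}$ suffices when $K+\alpha$ exceeds the threshold in
\eqref{eq:gain}. Convergence of the parameter estimates is not
addressed.

\appendix

The following properties of the update law are also used in
\cite{Patil2020}. They are proved here, for Filippov solutions, to
keep the paper self-contained.

\begin{lem}\label{lem:proj}
Under Assumptions \ref{as:theta}--\ref{as:reg}, the matrix
$Y_{d}\Gamma Y_{d}^{T}$ is invertible. Every solution satisfies
$\|\hat{\theta}\|\leq\bar{\theta}$ and, a.e., \eqref{eq:cancel},
\eqref{eq:s} and
\[
\|\dot{\hat{\theta}}\|\leq\gamma_{3}\triangleq
\frac{\beta\sqrt{n}\,\|\Gamma\|\bar{Y}_{0}}
{\lambda_{\min}(\Gamma_{2})}.
\]
\end{lem}

\begin{IEEEproof}
The last block of $Y_{d}$ is $I_{n}$, so
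$Y_{d}\Gamma Y_{d}^{T}\succeq\Gamma_{2}\succ0$. Hence
$\|\Lambda\|\leq\|\Lambda_{0}\|\leq\gamma_{3}$ and
$Y_{d}\Lambda_{0}=\beta\sgn(e)$. The velocities prescribed by
\eqref{eq:update} therefore have three properties:
$\|\dot{\hat{\theta}}\|\leq\gamma_{3}$; \eqref{eq:cancel} holds for
some $s$ satisfying \eqref{eq:s}; and
$\nabla f(\hat{\theta})^{T}\dot{\hat{\theta}}\leq0$ if
$\|\hat{\theta}\|>\bar{\theta}$. At a fixed time and state, each
property passes to limits of velocities at nearby states, and to
convex combinations of these limits. Every Filippov velocity is such a
combination, so all three hold a.e.\ along a solution.

By convexity, $f>0$ outside the closed ball of radius $\bar{\theta}$.
During an excursion from that ball, $f(\hat{\theta})$ would start at
zero and be nonincreasing by the third property. Hence no excursion
occurs.
\end{IEEEproof}

\begin{cor}
Along every solution, $N_{B}$ is Lipschitz and \eqref{eq:NB} holds
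with
\begin{align*}
\gamma_{1} & =\bar{Y}_{0}\zeta_{1}+2\bar{Y}_{1}\bar{\theta},\\
\gamma_{2} & =\bar{Y}_{0}\zeta_{2}+\bar{Y}_{1}(2\zeta_{1}+\gamma_{3})
+2\bar{Y}_{2}\bar{\theta}.
\end{align*}
In particular, $\gamma_{1}$ depends on no gain, so $\beta$ can be
selected first and $K+\alpha$ afterwards.
\end{cor}

\begin{IEEEproof}
Each factor in $N_{B}=Y_{d}\dot{\theta}+\dot{Y}_{d}\tilde{\theta}$ is
bounded and Lipschitz, $\|\tilde{\theta}\|\leq2\bar{\theta}$, and
$\dot{N}_{B}=Y_{d}\ddot{\theta}
+\dot{Y}_{d}(2\dot{\theta}-\dot{\hat{\theta}})
+\ddot{Y}_{d}\tilde{\theta}$ a.e. The triangle inequality gives both
bounds.
\end{IEEEproof}

\end{document}
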